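# Formation Shape Control from Every Initial Condition: Topological Obstructions and an Exact Condition for Smooth Stabilization in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-integrator agents in 3D that measure the relative positions of their neighbors in constant, unknown, right-handed body frames and have no communication links. For a desired shape with no three collinear points, we ask when feedback can reach the shape from *every* initial condition and for every choice of frames. No continuous memoryless law can do so, on any sensing graph. Neither can a locally bounded discontinuous one, if solutions are taken in the sense of Krasovskii. Memory changes the answer. For an arbitrary directed graph, we give a necessary and sufficient condition for the existence of a smooth time-invariant law with memory that makes a resting copy of the shape globally asymptotically stable and locally exponentially stable, modulo translation. The condition excludes every graph with a leader and a first follower that senses only the leader. On the acyclic graphs of Liu and de Queiroz, one added link and one scalar of memory suffice, and neither can be omitted. For generic shapes, the condition also holds on a large class of directed graphs with cycles and on all 3-connected undirected graphs.

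**Keywords:** Formation Control; Global Stabilization; Local Frames; Topological Degree; Strong Congruency.

## 1 Introduction

Agents without a common orientation can hold a shape by regulating quantities that do not depend on their frames, such as distances (Krick et al., 2009). These controllers usually have unwanted equilibria, and much work has gone into enlarging their region of attraction. Signed areas were added for this purpose by Anderson et al. (2017), and symmetry-breaking perturbations by Tian and Wang (2013). Belabbas (2013) found obstructions for a class of planar laws on a directed graph with cycles.

In the plane, complex Laplacians give global convergence up to similarity (Lin et al., 2014). Zhao et al. (2026) obtain almost-global convergence on any connected undirected graph when neighbors exchange scalars. Communication also allows a common orientation to be estimated (Lee and Ahn, 2016). In 3D without communication, Mirzaeedodangeh et al. (2024) prove almost-global convergence on acyclic tetrahedral graphs. The results of Theran et al. (2026) for general directed graphs are local, as are those of Sun et al. (2017), in which three agents share a compass.

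Liu and de Queiroz (2020) aimed at more, namely convergence from all initial conditions, including collocated and collinear ones. Their orthogonal basis controller treats degenerate configurations by a discontinuous rule for picking a direction. It is natural to believe that some such rule is unavoidable. The copies of a shape form, modulo translation, the group $SO(3)$, which cannot be globally asymptotically stable for a continuous flow on a vector space (cf. Bhat and Bernstein, 2000). But this argument does not settle the question. Each agent has a body frame, so a law can break the symmetry and stabilize a *single* orientation. In the plane, a linear law does exactly that (Remark 1).

In this paper, we settle the question in 3D for single integrators with constant body frames and shapes with no three collinear points.

- Continuous memoryless laws always fail, even if every agent senses all the others. Locally bounded discontinuous ones fail for some Krasovskii solution (Theorem 1).
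- Smooth laws with memory can succeed. We determine exactly the graphs and shapes for which such a law yields a globally asymptotically stable (GAS) and locally exponentially stable (LES) equilibrium at rest (Theorem 2). A degree argument shows that one agent must be able to dictate the whole orientation. This rules out the usual leader–first-follower structure.
- On the graphs of Liu and de Queiroz, it is enough that agent 2 also sense agent 3 and store one real number (Theorem 3).
- For generic shapes, acyclicity and rigidity of the graph can be replaced by a three-path condition (Theorem 4). This rests on a uniqueness result for overlapping tetrahedra (Lemma 1).

To our knowledge, these are the first smooth, communication-free laws that reach a 3D shape from all initial conditions under arbitrary unknown frames.

Several ingredients are borrowed. The dictator argument is in the spirit of topological social choice (Eckmann, 1954; Chichilnisky, 1982). Oscillation is a classical way around topological obstructions (Coron, 1992). Signaling through the plant appears in Anderson and Moore (1981), and through robot motion in Dieudonné et al. (2009). The use of an orthogonal basis built from an agent's measurements follows Liu and de Queiroz.

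## 2 Background Material

### 2.1 Graph Theory

Let $G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,N\}$, $N\ge4$. The edge $(i,j)$ means that $i$ senses $j$. An undirected graph is identified with the directed graph that has both directions of each edge. We write $\mathcal N_i$ for the set of agents sensed by $i$, $\mathrm{out}(i)=|\mathcal N_i|$, and $\mathcal V_i=\{i\}\cup\mathcal N_i$. A nonempty set $S$ is *closed* if $\mathcal N_i\subset S$ for all $i\in S$.

In a *Henneberg graph*, $\mathcal N_1=\emptyset$, $\mathcal N_2=\{1\}$, $\mathcal N_3=\{1,2\}$, and each agent $l\ge4$ senses three agents of smaller index. These are the graphs of Liu and de Queiroz (2020).

### 2.2 Strong Congruency

Two configurations are *strongly congruent* if one is the image of the other under a rotation and a translation. An *infinitesimal rigid motion* of $p$ is a velocity assignment $v_i=c+\omega\times p_i$. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

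**Lemma 1.** *Let $p\in\mathbb R^{3N}$ be generic. Take $N-3$ subsets of $\mathcal V$ such that the union of any $s\ge1$ of them has at least $s+3$ elements. If $q$ is strongly congruent to $p$ on each subset, then $q$ is strongly congruent to $p$. If $v$ is an infinitesimal rigid motion of $p$ on each subset, then it is one on $\mathcal V$.* (See Appendix A for the proof.)

### 2.3 Degree and Stability Results

**Lemma 2.** *Let $Z$ and $Y$ be closed connected oriented manifolds with $\dim Y=\dim Z+3$, where $Z$ may be a point. For continuous $\Psi:Z\times SO(3)^N\to Y$, the degree of $(s,Q)\mapsto\Psi(s,Q,\dots,Q)$ is the sum over $i$ of the degrees of $(s,Q)\mapsto\Psi(s,I,\dots,Q,\dots,I)$, with $Q$ in position $i$.*

**Proof.** $SO(3)$ has the rational homology of $S^3$. By the Künneth formula, the diagonal of $SO(3)^N$ is rationally homologous to the sum of the $N$ factors. $\square$

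**Lemma 3** (Subbaraman and Teel, 2016; Amann, 1982). *Let $F$ be an upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. Suppose every maximal solution of $\dot x\in F(x)$ exists for all $t\ge0$ and visits a given bounded open set $\mathcal O$. Then there is a smooth radially unbounded $W\ge 0$ with $\nabla W(x)^\top v<0$ for all $x\notin\mathcal O$ and $v\in F(x)$. The degree of $\nabla W$ on every sufficiently large ball is $1$.*

**Lemma 4** (Wang and Davison, 1973; Anderson and Clements, 1981). *Consider $\dot v=\sum_i u_i$ on a finite-dimensional vector space. Station $i$ chooses $u_i$ in a subspace $U_i$ and measures $v$ modulo a subspace $K_i$. Suppose that*

$$\dim\bigcap_{i\in S}K_i\ \le\ \dim\sum_{i\notin S}U_i\qquad\text{for every set } S \text{ of stations}. \tag{1}$$

*Then there are linear dynamic compensators, one per station, that make the closed loop Hurwitz.*

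Indeed, (1) is the Anderson–Clements test that the only open-loop eigenvalue, zero, is not a fixed mode.

## 3 Problem Statement

Agent $i$ has position $p_i\in\mathbb R^3$ and a constant body frame $R_i\in SO(3)$, unknown to all agents. It measures $y_i=[R_i^\top(p_j-p_i)]_{j\in\mathcal N_i}$ and obeys

$$\dot p_i=u_i=R_if_i(y_i,w_i),\qquad \dot w_i=g_i(y_i,w_i), \tag{2}$$

where $w_i\in\mathbb R^{n_i}$ is its memory. The law is *memoryless* if all $n_i=0$. The maps $f_i,g_i$ may depend on $G$ and on the desired configuration $p^*$, but not on $R=(R_1,\dots,R_N)$. They need not commute with rotations.

**Throughout, no three points of $p^*$ are collinear.** We write $y_i^*=[p_j^*-p_i^*]_{j\in\mathcal N_i}$. Let $\mathcal X\cong\mathbb R^{3N-3}$ be the space of configurations modulo translation. Let $\mathcal M\subset\mathcal X$ be the set of rotated copies of $p^*$.

**Definition.** A *global stabilizer* is a $C^\infty$ law (2) with the following property. For every $R\in SO(3)^N$, the closed loop on $\mathcal X\times\prod_i\mathbb R^{n_i}$ has a GAS and LES equilibrium at which the configuration lies in $\mathcal M$ and all $u_i=0$.

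The initial memory is thus arbitrary too. The final orientation may depend on $R$.

To state our conditions, fix an agent $a$, called the *pilot*, and define subspaces of $\mathcal X$.

- For $i\ne a$, $K_i$ consists of the velocities that restrict on $\mathcal V_i$ to an infinitesimal rigid motion of $p^*$.
- $K_a$ consists of the velocities that restrict on $\mathcal V_a$ to a translation.
- $U_i$ consists of the velocities that move agent $i$ alone. The direction is arbitrary if $\mathrm{out}(i)\ge2$, and is that of $y_i^*$ if $\mathrm{out}(i)=1$. We set $U_i=0$ if $\mathrm{out}(i)=0$.

The two conditions are as follows.

**(U)** For each closed set $S$, every configuration of $S$ that is strongly congruent to $p^*$ on each $\mathcal V_i$, $i\in S$, is strongly congruent to $p^*$ on $S$.

**(P)** There is a pilot $a$ with $\mathrm{out}(a)\ge2$ for which (1) holds for all $S\subset\mathcal V$.

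Condition (P) is a finite collection of rank inequalities. It says that the motions a group cannot detect never have more dimensions than the motions the other agents can produce. Only the pilot is credited with detecting rotations.

## 4 Topological Obstructions

For a locally bounded memoryless law, a *Krasovskii solution* is a solution of $\dot p_i\in R_iF_i(y_i)$, where

$$F_i(y)=\bigcap_{\delta>0}\overline{\mathrm{conv}}\,\{f_i(y'):\|y'-y\|\le\delta\}.$$

This is the usual model of arbitrarily small measurement errors. For continuous laws, these are the classical solutions.

**Theorem 1.** *For every graph $G$ and every locally bounded memoryless law, there are frames $R$ and a maximal Krasovskii solution that does not converge to $\mathcal M$ as $t\to\infty$.*

**Proof.** Suppose the contrary. Let $\Sigma$ be the set of configurations with $p_1=0$, $p_2$ on the positive first axis, and $p_3$ in the open upper half of the first coordinate plane. We may assume $p^*\in\Sigma$. Take a small closed ball $B\subset\Sigma$ about $p^*$. It has dimension $m=3N-6$, and $(s,Q)\mapsto Qs$ maps $B\times SO(3)$ diffeomorphically onto the closure of an open neighborhood $\mathcal O$ of $\mathcal M$.

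Apply Lemma 3 to the frames $R=(I,\dots,I)$. Also note that no point of $\partial B$ is stationary in $\mathcal X$, for any frames. By a partition of unity, we can replace each $f_i$ by a smooth map whose value at $y$ is a convex combination of values of $f_i$ within $\delta$ of $y$. For small $\delta$, compactness preserves two facts. There is still no stationary point on $\partial B$ for any frames. And, for identity frames, $W$ still decreases strictly on a large closed ball minus $\mathcal O$. Hence the smoothed vector field for identity frames has degree $\pm1$ on $\mathcal O$.

Define
$$\phi_i(s,Q_i)=Q_i^\top f_i\big([Q_i(s_j-s_i)]_{j\in\mathcal N_i}\big),\qquad \Phi=[\phi_2-\phi_1,\dots,\phi_N-\phi_1].$$
Here $\phi_i$ is the velocity of agent $i$ at $s$ when $R_i=Q_i^\top$. So $\Phi\neq0$ on $\partial B\times SO(3)^N$. For identity frames, the vector field at $Qs$ is $\Phi(s,Q,\dots,Q)$ with each block rotated by $Q$.

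This last rotation does not affect the degree. Indeed, $3N-4>3$, so the action $SO(3)\times S^{3N-4}\to S^{3N-4}$ and the projection onto the sphere induce the same map on $H^{3N-4}$. Lemma 2, applied to $\Phi/\|\Phi\|$ with $Z=\partial B$, now gives an agent $i$ such that
$$(s,Q)\mapsto\Phi(s,I,\dots,Q,\dots,I)$$
has nonzero degree on $B\times SO(3)$.

After an invertible linear change of the target coordinates, this map has the form $(\psi(s),\chi(s,Q))\in\mathbb R^m\times\mathbb R^3$. The part $\psi$ lists the velocity differences among the agents other than $i$. Since $\psi(\partial B)$ has measure zero, there are arbitrarily small $\zeta\notin\psi(\partial B)$. The degree at the value $0$ equals the degree at $(\zeta,0)$. The whole set $\{\zeta\}\times\mathbb R^3$ misses the image of the boundary, and it contains points outside the image of $B\times SO(3)$. The degree is therefore zero, a contradiction. $\square$

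**Remark 1.** The obstruction is absent in the plane. In complex notation, let $u_1=0$ and $u_2=p_1-p_2+R_2\|p_2^*-p_1^*\|$. Let each further agent use two earlier ones through $u_l=p_i-p_l+c_l(p_j-p_i)$, with $c_l$ fitted to $p^*$. This memoryless law is globally exponentially stable. Note also that Theorem 1 does not contradict Liu and de Queiroz (2020), who follow only the solution selected by their tie-breaking rule.

**Lemma 5.** *If a global stabilizer exists, then (U) and (P) hold.*

**Proof.** *Condition (U).* Fix any frames and take the corresponding equilibrium. Let $q$ be a configuration of a closed set $S$ that is strongly congruent to $p^*$ on each $\mathcal V_i$. We can choose new frames for which every $i\in S$ measures at $q$ exactly what it measured at that equilibrium. With the same memory values, the agents of $S$ stay at $q$ forever. So $q$ is strongly congruent to $p^*$ on $S$.

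*Finding the pilot.* The equilibrium is unique and its Jacobian is Hurwitz, so it depends smoothly on $R$. Write its configuration as $\Theta(R)p^*$ with $\Theta(R)\in SO(3)$. Uniqueness gives
$$\Theta(QR_1,\dots,QR_N)=Q\,\Theta(R).$$
So $\Theta$ has degree one on the diagonal. By Lemma 2 it has nonzero degree along some factor $a$. By Sard's theorem, $\partial\Theta/\partial R_a$ is invertible at some $\bar R$. After a common rotation, $\Theta(\bar R)=I$.

If $\mathrm{out}(a)\le1$, a one-parameter family of rotations of $R_a$ would preserve $y_a$, and hence the equilibrium. This contradicts invertibility, so $\mathrm{out}(a)\ge2$.

*The other agents cannot detect rotations.* Let $i\ne a$. By the implicit function theorem, any small change of $R_i$ can be compensated by $R_a$ so that $\Theta$ stays equal to $I$. Hence there is a smooth function $w_i(R_i)$ near $\bar R_i$ such that $f_i$ and $g_i$ vanish at $(R_i^\top y_i^*,w_i(R_i))$. Differentiating, we find a linear map $T_i$ with the following property: the linearization of $(f_i,g_i)$ vanishes at $(\delta y_i,T_i\delta y_i)$ whenever $\delta y_i$ comes from a velocity in $K_i$. For the pilot this holds with $T_a=0$.

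In the Jacobian, substitute $\delta w_i=w_i'+T_i\delta y_i$. These column operations preserve the determinant. Afterwards, $(\delta f_i,\delta g_i)$ depends only on $w_i'$ and on the class of $v=\delta p$ modulo $K_i$.

*Agents with at most one neighbor.* If $\mathrm{out}(i)\le1$, the pair $(v\bmod K_i,\ w_i')$ has dimension $\mathrm{out}(i)+n_i$. The $n_i$ rows $\delta g_i$ are linearly independent, because the Jacobian is invertible. By row operations we may therefore replace $\delta u_i$ with $\beta_i\ell_i$. Here $\ell_i$ is a linear functional of that pair, $\beta_i\in\mathbb R^3$, and $\beta_i=0$ if $\mathrm{out}(i)=0$.

Now let $\mathrm{out}(i)=1$ and rotate $R_i$ about the edge of agent $i$. The equilibrium is unchanged. In the reduced matrix, $\beta_i$ is rotated and nothing else changes. The determinant keeps its sign, since the Jacobian stays Hurwitz, and it is affine in each $\beta_i$. Averaging over all these rotation angles gives an invertible matrix in which each $\beta_i$ is parallel to its edge.

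For any $S\subset\mathcal V$, this matrix maps
$$\Big(\bigcap_{i\in S}K_i\Big)\times\prod_{i\notin S}\mathbb R^{n_i}\quad\text{into}\quad\Big(\sum_{i\notin S}U_i\Big)\times\prod_{i\notin S}\mathbb R^{n_i}.$$
Injectivity gives (1). $\square$

**Lemma 6.** *Under (P), every closed set with at least two agents contains the pilot, and so has at least three agents.*

**Proof.** Let $S$ be closed, $|S|\ge2$, and $a\notin S$. Then $\bigcap_{i\in S}K_i$ contains every velocity that is an infinitesimal rigid motion on $S$. Its dimension is at least $3(N-|S|)+2$, which violates (1). $\square$

## 5 Formation Controller

In Sections 5.1–5.3 we assume (U) and (P) and construct a global stabilizer. Near the target, each agent runs a local law. Away from it, the agents add small fast oscillations to their motion, from which their observers recover enough information to run a centralized law.

We choose world coordinates with $R_a=I$. Vectors are written in these coordinates, although each agent stores and processes them in its own frame.

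### 5.1 Error Variables

We first build the local law. Let $i\ne a$ and $\mathrm{out}(i)\ge2$. The first two vectors of $y_i$ determine a right-handed orthonormal basis. Let $Q_i(y_i)\in SO(3)$ carry the basis of $y_i^*$ to that of $y_i$. Define
$$\tilde y_i=\begin{cases}Q_i^\top y_i-y_i^*,& i\ne a,\ \mathrm{out}(i)\ge2,\\ \|y_i\|-\|y_i^*\|,&\mathrm{out}(i)=1,\\ y_a-y_a^*,& i=a.\end{cases}$$
At $p^*$, the differential of $\tilde y_i$ has kernel $K_i$.

Agent $i$ feeds $\tilde y_i$ to the compensator given by Lemma 4, whose state we call $\eta_i$. In the three cases above, it applies the output in its body frame after rotation by $Q_i$, along $y_i/\|y_i\|$, or directly. An agent with no neighbors stays at rest. This *local law* is smooth near the target. The closed loop does not depend on $R_i$ for $i\neq a$, and its linearization $J$ at $(p^*,\eta=0)$ is Hurwitz.

Next, order the strongly connected components $C_1,C_2,\dots$ so that each union $C_1\cup\dots\cup C_r$ is closed. The matrix $J$ is then block triangular. By (U), two closed sets cannot be disjoint, since one of them could be translated. So only $C_1$ is closed.

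By Lemma 6, either $a\in C_1$, or $C_1$ is a single resting agent and $a\in C_2$. Each component after that of the pilot senses at least three earlier agents. Otherwise it could be rotated about a line through the earlier agents it senses, contrary to (U).

We treat one component $C$ at a time, starting with that of the pilot. The inductive hypothesis on the earlier agents is:

**(H)** For all frames, their subsystem has a GAS and LES equilibrium, modulo translation, with configuration $p^*$. Near it they run the local law.

Under (H), the velocities of the earlier agents decay exponentially, so their positions converge. For each solution we place the origin so that the limits are the $p_j^*$. A state is *nominal* if the earlier agents are exactly at these limits. Put
$$z=[p_i-p_i^*,\ \eta_i]_{i\in C},$$
taken modulo a common translation if $C=C_1$. Finally, define
$$E_i=\|\eta_i\|+\operatorname{dist}\big(y_i,\ SO(3)\,y_i^*\big)\quad(i\ne a),\qquad E_a=\|\eta_a\|+\|y_a-y_a^*\|.$$
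On nominal states, $E=\max_{i\in C}E_i$ is a continuous, radially unbounded function of $z$. It vanishes only at $z=0$: condition (U) fixes the shape, and the pilot or the earlier agents fix the orientation.

### 5.2 Control Law

**A centralized law.** Write the dynamics of $i\in C$ as
$$\dot p_i=\sum_{j\in\mathcal N_i}(p_j-p_i)+b_i',\qquad \dot\eta_i=-\eta_i+b_i'',\qquad b_i=[b_i',b_i''].$$
On nominal states this reads $\dot z=-Lz+c+\Pi b$. Here $c$ is constant, $\Pi$ is surjective, and $-L$ is Hurwitz, by the standard property of Laplacians of rooted graphs. The local law corresponds to some $b=b^{\rm loc}$.

There is a smooth GAS vector field $F^c(z)$ that equals the local closed loop near $0$ and equals $-Lz$ outside a compact set. To construct it, take quadratic Lyapunov functions $W_0$ and $W_1$ for these two fields. Interpolate convexly from the local field to $-z$ inside a small sublevel set of $W_0$. Interpolate from $-z$ to $-Lz$ outside a larger sublevel set of $W_1$. Then $W_1$ decreases outside that larger set, and $W_0$ decreases inside it.

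Since $\Pi$ is surjective, $F^c$ is produced by a smooth bounded $b^c(z)$ that equals $b^{\rm loc}$ near $0$. Choose $\delta>0$ such that $b_i^{\rm loc}$ is defined wherever $E_i\le3\delta$, and $b^c=b^{\rm loc}$ wherever $E\le3\delta$. Let $\bar b-1$ bound the norms of $b_i^c$, and those of $b_i^{\rm loc}$ on $\{E_i\le3\delta\}$. Choose $r$ such that every solution of
$$\dot z=-Lz+c+\Pi b+d,\qquad \|b_i\|\le\bar b,\quad\|d\|\le1,$$
eventually satisfies $\|z\|\le r-1$.

**An ideal protocol.** Imagine that each agent of $C$ can display finitely many vectors, which every agent of $C$ that senses it can read in its own frame. Consider the following instantaneous computation at a nominal state.

1. For $|C|$ rounds, agent $i$ displays a vector along its first body axis. Its length is the maximum of $(E_i-\delta)_+$ and the lengths read so far. By strong connectivity, all agents then know $\alpha=(E-\delta)_+$.
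2. Let $\gamma=\min(\alpha/\delta,1)$. Agent $j$ displays $\gamma$ times each of its three body axes. For each coordinate $x$ of $(y_j,\eta_j)$, it also displays $\gamma x$ times its first axis. For $|C|$ further rounds, these vectors are relayed along fixed paths to all of $C$.
3. Agent $i$ outputs $b_i^{\rm loc}$ if $\alpha\le2\delta$, and $b_i^c(z)$ if $\alpha\ge\delta$.

Step 3 is feasible. If $\alpha\ge\delta$, agent $i$ knows $R_i^\top R_j$, $y_j$ and $\eta_j$ for all $j\in C$. So it knows all relative positions among $C$ and the agents sensed by $C$. It finds $R_i$ from the pilot's axes if $a\in C$, and from three earlier agents otherwise. It can then compute $z$. The two rules of step 3 agree where both apply, and the output is always $b_i^c(z)$.

Each displayed vector is a continuous function of $(y_i,\eta_i)$ and of vectors read in earlier rounds, and so is the output. Consider these functions on the compact set of arguments that arise from $\|z\|\le r$ and arbitrary frames. Call an argument *quiet* if $E_i\le\delta/2$ and all vectors read are zero.

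By Tietze's theorem, extend the functions to bounded continuous maps on their whole Euclidean domains. We do this so that the displayed vectors vanish at quiet arguments, and the output equals $b_i^{\rm loc}$ near quiet arguments and has norm at most $\bar b-1$. These requirements are consistent with steps 1–3.

For $\varepsilon\in(0,1)$, approximate the extensions within $\varepsilon$ by smooth maps. We write $M_{i\rho}$ for the map giving the $\rho$th displayed vector of agent $i$, and $\hat b_i$ for the output map. We choose them so that
$$M_{i\rho}=0\quad\text{and}\quad\hat b_i=b_i^{\rm loc}\quad\text{on a neighborhood of the quiet arguments.} \tag{3}$$

**Displaying a vector by moving.** Let $A:\mathbb R^3\to\mathbb R^3$ be smooth, bounded, and zero near $0$. Require
$$\big\|\,\|A(\mu)\|^2A(\mu)-\mu\big\|\le\varepsilon$$
on an open ball containing the closures of the ranges of all $M_{i\rho}$. Let $h_i$ be a smooth $[0,1]$-valued function of $\mu_i=[\mu_{i\rho}]_\rho$. It vanishes near $0$ and equals $1$ wherever some $A(\mu_{i\rho})\ne0$.

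With a gain $k\ge1$ and $\nu_\rho=2\rho-1$, agent $i$ runs
$$\begin{aligned}
\dot\mu_{i\rho}&=k(M_{i\rho}-\mu_{i\rho}),\qquad m_{i\rho}=A(\mu_{i\rho}),\\
\dot\theta_i&=k^3h_i-(1-h_i)\theta_i,\qquad\qquad \dot\eta_i=-\eta_i+\hat b_i'',\\
u_i&=\sum_{j\in\mathcal N_i}(p_j-p_i)+\hat b_i'+s_i,\\
s_i&=k\sum_\rho m_{i\rho}\,(\cos\nu_\rho\theta_i+\cos2\nu_\rho\theta_i).
\end{aligned} \tag{4}$$
The clock $\theta_i\in\mathbb R$ runs at speed $k^3$ while the agent signals. It returns to zero when the agent is silent. The harmonics $\nu_\rho$ and $2\nu_\rho$ are all distinct.

**Reading a vector.** For each $j\in\mathcal N_i\cap C$ and each harmonic $\nu$ of agent $j$, agent $i$ keeps a filter $\xi_\nu\in\mathbb C^3$ with
$$\dot\xi_\nu=(-k^2+\mathbf i\nu k^3)\,\xi_\nu+2k\,\dot p_j,\qquad \mathbf i^2=-1. \tag{5}$$
No velocity measurement is needed. The stored state is $\xi_\nu-2k(p_j-p_i)$, whose derivative is $(-k^2+\mathbf i\nu k^3)\xi_\nu+2ku_i$. As the $\rho$th vector of agent $j$, agent $i$ reads
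$$\hat\mu_{j\rho}=\operatorname{Re}\big[(\bar\xi_{\nu_\rho}^{\top}\bar\xi_{\nu_\rho})\,\xi_{2\nu_\rho}\big]. \tag{6}$$
It uses these readings as the arguments of $M_{i\rho}$ and $\hat b_i$.

Equations (4)–(6) form a smooth law of the type (2). Its right-hand side grows at most linearly, so all solutions exist for $t\ge0$.

### 5.3 Preliminary Analysis

Fix $\varepsilon$. Below, $O(k^n)$ denotes a quantity whose norm has upper limit, as $t\to\infty$, at most a constant times $k^n$. The constant does not depend on $k$, the frames, or the solution.

**Lemma 7.** *Under (H), for large $k$, every solution eventually satisfies $\|z\|\le r$. Moreover, there is $\hat z=z+O(k^{-2})$ such that*
$$\dot{\hat z}=-L\hat z+c+\Pi\hat b+O(k^{-1}),\qquad \hat\mu_{j\rho}=\|m_{j\rho}\|^2m_{j\rho}+O(k^{-1}).$$

**Proof.** The maps $M_{i\rho}$ are bounded, so $\mu_{i\rho}=O(1)$ and $\dot m_{i\rho}=O(k)$. By the choice of $h_i$, we have $m_{i\rho}\dot\theta_i=k^3m_{i\rho}$ at all times. Hence
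$$\sigma_i=k^{-2}\sum_\rho m_{i\rho}\Big(\frac{\sin\nu_\rho\theta_i}{\nu_\rho}+\frac{\sin2\nu_\rho\theta_i}{2\nu_\rho}\Big)$$
satisfies $\sigma_i=O(k^{-2})$ and $\dot\sigma_i=s_i+O(k^{-1})$.

Obtain $\hat z$ from $z$ by replacing $p_i$ with $p_i-\sigma_i$. The errors of the earlier agents tend to zero, so the equation for $\hat z$ follows. The choice of $r$ then gives $\|z\|\le r$ eventually. In particular, $\dot p_j=s_j+O(1)$.

Thus the input of (5) is $k^2\sum_\lambda m^{(\lambda)}e^{\mathbf i\lambda\theta_j}+O(k)$. Here $\lambda$ runs over the harmonics of agent $j$ and their negatives, and $m^{(\lambda)}$ is the amplitude of harmonic $|\lambda|$. Put
$$\xi_\nu^0=m^{(\nu)}e^{\mathbf i\nu\theta_j}+\sum_{\lambda\ne\nu}\frac{m^{(\lambda)}e^{\mathbf i\lambda\theta_j}}{\mathbf i(\lambda-\nu)k}.$$
Direct differentiation shows that $\xi^0_\nu$ satisfies (5) up to $O(k)$. The filter decays at rate $k^2$, so
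$$\xi_\nu=m^{(\nu)}e^{\mathbf i\nu\theta_j}+O(k^{-1}).$$
The phases cancel in (6), which gives the last claim. $\square$

**Lemma 8.** *If $\varepsilon$ is small enough and then $k$ is large enough, (H) extends to the earlier agents together with $C$.*

**Proof.** We first claim that, given any tolerance, we can choose $\varepsilon$ and then $k$ so that the following holds for all solutions and frames. Eventually, all readings and outputs are within that tolerance of their ideal values at the current $z$.

We argue by induction on the rounds. Suppose the arguments of $M_{i\rho}$ are eventually close to their ideal values. Then so is $M_{i\rho}$, because it is within $\varepsilon$ of a continuous map that does not depend on $\varepsilon$, and the ideal arguments lie in a compact set.

The ideal value is a uniformly continuous function of $z$ and the frames. By Lemma 7, $z$ is within $O(k^{-2})$ of a curve of bounded speed. So, as $k\to\infty$, the variation of the ideal value over late time windows of length $k^{-1/2}$ tends to zero. Over such a window, the equation for $\mu_{i\rho}$ contracts by the factor $e^{-\sqrt k}$. Hence $\mu_{i\rho}$ is eventually close to the ideal value.

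By Lemma 7, each reading of this vector is within $\varepsilon+O(k^{-1})$ of $\mu_{i\rho}$. There are finitely many rounds, and the same continuity argument applies to $\hat b_i$. This proves the claim.

Consequently $\dot{\hat z}=F^c(\hat z)+d$, where $\limsup\|d\|$ is as small as we wish and $\hat z$ eventually lies in a fixed ball. A smooth Lyapunov function for $F^c$ shows that $z$ eventually stays in any prescribed neighborhood of $0$. We choose a neighborhood on which $E<\delta/4$ and on which $W_0$ decreases exponentially under the local law.

Now the signals switch off exactly. Eventually $E_i\le\delta/2$ for all $i\in C$, so the first-round maps vanish by (3). The corresponding $\mu_{i\rho}$ tend to zero, and their amplitudes are exactly zero after a finite time. By Lemma 7, their readings are $O(k^{-1})$. For large $k$, the arguments of the second round therefore lie in the neighborhood in (3). Repeating this for each round, we find that eventually all $s_i=0$ and $\hat b=b^{\rm loc}$.

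From then on, $z$ follows the local law with a vanishing perturbation from the earlier agents. So $z\to0$. It follows that $\mu_i$, $\theta_i$ and all $\xi_\nu$ tend to zero.

Near this equilibrium, the system consists of the local law, the equations $\dot\mu_i=-k\mu_i$ and $\dot\theta_i=-\theta_i$, and the stable filters (5), which do not feed back. Its linearization is block triangular and Hurwitz. The equilibrium is thus LES and globally attractive, hence GAS. $\square$

### 5.4 Main Results

**Theorem 2.** *Let $G$ be any directed graph, and let $p^*$ have no three collinear points. A global stabilizer exists if and only if (U) and (P) hold. In particular, none exists if $G$ has a closed set of exactly two agents.*

**Proof.** Necessity is Lemma 5. For sufficiency, apply Lemma 8 to each component in turn. The last statement follows from Lemma 6. $\square$

The general construction uses many memory states. On Henneberg graphs, the least possible amount suffices.

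**Theorem 3.** *Let $G$ be a Henneberg graph, and let $p^*$ have no three collinear points. Then $G$ has no global stabilizer. After the edge $(2,3)$ is added, it has one in which agent 2 stores a single real number and all other agents are memoryless. No memoryless global stabilizer exists on either graph.*

**Proof.** The negative statements follow from Theorem 1 and from Theorem 2, since $\{1,2\}$ is closed in $G$. For the construction, let $u_1=0$, $p_1=p_1^*=0$ and $R_2=I$. In this proof only, write $x=p_2$, $y=p_3$ and $\tilde y=y-y^*$. Agents 2 and 3 both measure $x$ and $y$.

*Agent 3.* Let $\Gamma(x,y)=[\|x\|^2,\ x^\top y,\ \|y\|^2]$. Since $x^*$ and $y^*$ are independent, there is a matrix $K$ for which $y\mapsto\Gamma(x^*+K\tilde y,\,y)$ has an invertible derivative $D$ at $y^*$. Let $Q(x,y)$ carry the orthonormal basis of $(x^*,y^*)$ to that of $(x,y)$. Using a cutoff in $\Gamma$, define a smooth map $f$ with
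$$f(x,y)=-Q(x,y)D^{-1}(\Gamma-\Gamma^*)\quad\text{for }\Gamma\text{ near }\Gamma^*,$$
and $f(x,y)=x-y$ outside a compact set. This map commutes with rotations, so agent 3 can apply $\dot y=f(x,y)$ in any frame.

*Two virtual controls.* Let $x_0(y)$ be smooth, bounded, and equal to $x^*+K\tilde y$ near $y^*$. Then $f(x_0,y)=-\tilde y+O(\|\tilde y\|^2)$. So, for some $r_0>0$,
$$\tilde y^\top f(x_0,y)\le-\tfrac12\|\tilde y\|^2\quad\text{when }\|\tilde y\|\le5r_0.$$
For $\tilde y\neq0$, let $x_1(y)=y^*-\ell\,\tilde y/\|\tilde y\|$, with $\ell$ so large that $f(x_1,y)=x_1-y$. Then $\tilde y^\top f(x_1,y)\le-\|\tilde y\|^2$.

*Agent 2.* It alternates between $x_0$ and $x_1$ by pulse-width modulation. Let $\sigma$ be a smooth step that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $h(y)\in[0,1]$ be smooth, with $h=0$ near $y^*$ and $h=1$ for $\|\tilde y\|\ge r_0$. For $k\ge1$, set
$$\begin{aligned}
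\tau&=k\big(\|\tilde y\|/r_0-3-\cos w\big),& x_{\rm r}(y,w)&=x_0+\sigma(\tau)(x_1-x_0),\\
\dot w&=kh-(1-h)w,& u_2&=x_{\rm r}-x+\frac{\partial x_{\rm r}}{\partial y}f+\frac{\partial x_{\rm r}}{\partial w}\dot w.
\end{aligned}$$
We have $x_{\rm r}=x_0$ for $\|\tilde y\|\le2r_0$ and $x_{\rm r}=x_1$ for $\|\tilde y\|\ge5r_0$. So $x_{\rm r}$ is smooth, and it is bounded uniformly in $k$.

The error $x-x_{\rm r}$ decays like $e^{-t}$. Since $f-(x-y)$ is bounded, solutions exist for all $t\ge 0$, and $y$ and $\dot y$ have ultimate bounds independent of $k$. For a constant $c_0$ independent of $k$, at almost all late times,
$$\frac{d}{dt}\|\tilde y\|\le-\tfrac12\|\tilde y\|+c_0\mathbf 1_{\{0<\tau<1\}}+c_0\|x-x_{\rm r}\|.$$

Consider a late time interval of length $2\pi/k$ on which $0<\tau<1$ occurs. On it, $\|\tilde y\|$ varies by $O(k^{-1})$. For large $k$ it therefore stays above $r_0$, and $w$ covers one period at constant speed. The condition $0<\tau<1$ confines $\cos w$ to an interval of length $O(k^{-1})$. So it holds for a fraction $O(k^{-1/2})$ of the time.

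It follows that $\limsup\|\tilde y\|=O(k^{-1/2})$. For large $k$ we eventually have $x_{\rm r}=x_0$. Then $y\to y^*$, $x\to x^*$ and $w\to0$. In the coordinates $(x-x_{\rm r},\tilde y,w)$, the linearization is block triangular with diagonal blocks $-I$.

*The remaining agents.* If agent $l\ge4$ senses $i,j,n$, let
$$u_l=p_i-p_l+c_1(p_j-p_i)+c_2(p_n-p_i)+c_3(p_j-p_i)\times(p_n-p_i).$$
Choose the constants so that $u_l=0$ at $p^*$, which is possible because $p_i^*,p_j^*,p_n^*$ are not collinear. This law commutes with rotations. It is a stable linear system in $p_l$, driven by earlier agents that converge. By induction on $l$, the whole equilibrium is GAS and LES. $\square$

For generic shapes, conditions (U) and (P) follow from connectivity alone in two broad cases.

**Theorem 4.** *Let $p^*$ be generic.*

*(a) Suppose that agent 1 senses nobody and that $G$ contains $(2,1)$, $(3,1)$ and $(3,2)$. Suppose also that every agent $l\ge4$ has directed paths to $1$, $2$ and $3$ that share only $l$. Cycles are allowed. Then a global stabilizer exists if and only if agent 2 senses some agent other than agent 1.*

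*(b) Every 3-connected undirected graph has a global stabilizer.*

**Proof.** Call three agents *roots* if every other agent has paths to them that share only their starting point. These paths leave any nonempty set $T$ of non-roots at three distinct vertices. So the sets $\mathcal V_l$ of the non-roots satisfy the hypothesis of Lemma 1.

We also use the following fact.

(∗) If $T$ is a set of non-roots, $v$ vanishes outside $T$, and $v$ is an infinitesimal rigid motion on $\mathcal V_l$ for all $l\in T$, then $v=0$.

To see this, replace $\mathcal V_l$, for each non-root $l\notin T$, by the set consisting of $l$ and the roots. The hypothesis of Lemma 1 still holds. So $v$ is an infinitesimal rigid motion, and it vanishes at the roots.

*(a)* If agent 2 senses only agent 1, then $\{1,2\}$ is closed and Theorem 2 applies. Otherwise, ignore any further edges leaving agent 3, so that $\mathcal V_3=\{1,2,3\}$. Every closed set other than $\{1\}$ contains the roots $1,2,3$. Lemma 1, applied to that set, gives (U). If the set is $\{1,2,3\}$, then (U) holds because it equals $\mathcal V_3$.

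For (P), take $a=2$ and identify $\mathcal X$ with the velocities having $v_1=0$. Put $S'=S\setminus\{1\}$. It suffices to find a subspace of dimension $3|S'|$ that meets $\bigcap_{i\in S}K_i$ only at $0$. Take the sum of the following spaces:

- all motions of the agents in $S'\setminus\{2,3\}$;
- if $3\in S'$, a three-dimensional space of motions of agents 2 and 3 that changes the three sides of triangle $123$ independently;
- if $2\in S'$, the infinitesimal rotations of the whole formation about $p_1^*$.

Suppose a sum of such motions lies in the intersection. The condition $K_3$ forces the second term to vanish. Then (∗) forces the first to vanish, and $K_2$ the third. This also shows that the sum is direct.

*(b)* By Menger's theorem, any three agents are roots. The only closed set is $\mathcal V$, so Lemma 1 gives (U). Take any pilot. For nonempty $S$, the right side of (1) is $3(N-|S|)$.

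If $N-|S|\ge3$, choose the roots outside $S$. Then (∗) gives (1). Otherwise, choose roots that include all agents outside $S$. By Lemma 1, $\bigcap_{i\in S}K_i$ contains only infinitesimal rotations, so its dimension is at most 3. If $S=\mathcal V$, then $K_a$ removes these as well. The case $S=\emptyset$ is trivial. $\square$

**Remark 2.** Part (b) covers every undirected graph that is generically rigid in $\mathbb R^3$. It also covers 3-connected cubic graphs, which have $3N/2$ edges and are not rigid when $N>4$.

## 6 Conclusion

For single integrators with constant unknown frames and 3D shapes with no three collinear points, we have determined when smooth feedback can give a GAS and LES formation at rest. Memory is always needed. With memory, the task is possible exactly when the local measurements determine the shape of every closed group and one agent can act as a pilot. The standard leader–first-follower architecture fails the second condition, and on Henneberg graphs one link and one scalar repair it.

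These are existence results. The laws are designed offline from $G$ and $p^*$, they use large gains, and they do not address collisions. They stabilize one orientation, so a formation that starts with the right shape in another orientation may deform on its way. The least memory needed on a general graph remains open.

## Appendix A: Proof of Lemma 1

We use two published results.

- If a family of sets is such that any $s\geq1$ of them cover at least $s+3$ points, each set can be shrunk to exactly four points while keeping this property (Lovász, 1970).
- If $p$ is generic and $q$ has the same edge lengths on a graph $H$, then every equilibrium stress matrix of $(H,p)$ annihilates $q$ (Connelly, 2005; see also Gortler et al., 2010).

An *equilibrium stress matrix* is a symmetric matrix that annihilates the all-ones vector and the coordinate vectors of the configuration, and whose off-diagonal entries vanish off $H$.

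By the first result, we may assume that the sets are $N-3$ tetrahedra $t$. They cover $\mathcal V$. On each of them, $q=g_t(p)$ for a unique orientation-preserving isometry $g_t$. Group the tetrahedra into classes $T_1,\dots,T_\kappa$ according to $g_t$. Let the *body* $B_i$ be the union of the tetrahedra in $T_i$. We suppose $\kappa\ge2$ and derive a contradiction.

Two bodies share at most two vertices, since three noncollinear points determine such an isometry. Let $H$ be the union of the complete graphs on the bodies. Then $p$ and $q$ have the same edge lengths on $H$.

**Step 1: projection to a plane.** Translate $p$ by a rational vector so that different classes have different points $g_t(0)$. Let $h_v$ be the reciprocal of the third coordinate of $p_v$, and put $x_v=h_vp_v$. The $x_v$ form a generic configuration in a plane. The $h_v$ are algebraically independent over $\mathbb Q(x)$.

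Let $\Lambda$ be the $(N-3)\times N$ matrix whose row $\lambda_t$ is the linear dependence among $\{x_v:v\in t\}$, given by $3\times3$ minors.

This matrix has full row rank (cf. Whiteley, 1989). By Hall's theorem, a generic matrix with the same zero pattern has all maximal minors nonzero. Its kernel therefore defines $N$ vectors in $\mathbb R^3$, any three of them independent, whose dependences on the tetrahedra are its rows. So the rank is full for one choice of vectors. It is then full for the generic vectors $p_v$, and for their rescalings $x_v$.

Hence every equilibrium stress matrix of the planar framework $(H,x)$ can be written uniquely as $\Omega=\Lambda^\top M\Lambda$ with $M$ symmetric. Every diagonal $M$ occurs. The space of these $M$ has a basis defined over $\mathbb Q(x)$.

**Step 2: every such $M$ is block diagonal with respect to the classes.** It suffices to treat $M$ with entries in $\mathbb Q(x)$. The entries of $\omega=\Lambda h$ are algebraically independent over $\mathbb Q(x)$. Change the diagonal of $M$ to obtain $M'$ with $M'\omega=0$.

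Let $\Delta=\operatorname{diag}(h)$. Then $\Delta\Lambda^\top M'\Lambda\Delta$ annihilates both $p$ and the all-ones vector. It is an equilibrium stress matrix of $(H,p)$, so it annihilates $q$. Row $t$ of $\Lambda\Delta q$ equals $\omega_tg_t(0)$. Therefore
$$\sum_sM_{ts}\,\omega_t\omega_s\,\big(g_s(0)-g_t(0)\big)=0\qquad\text{for all }t. \tag{7}$$

This is a weighted Laplacian equation on the graph of nonzero off-diagonal entries of $M$. By the matrix-tree theorem, the cofactor of the Laplacian on a connected component is
$$\sum_{\text{spanning trees}}\ \prod_{\text{edges }st}M_{st}\ \prod_t\omega_t^{\deg t}.$$
Order the vertices of the component so that each one after the first is adjacent to an earlier one. The lexicographically largest monomial in $\omega$ then comes from a single tree. In that tree, each vertex in turn is joined to all its neighbors not yet reached. So the cofactor is a nonzero polynomial over $\mathbb Q(x)$, and it does not vanish at $\omega$.

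By (7), $g_t(0)$ is constant on each component. This proves Step 2.

Each planar stress matrix thus splits as $\Omega=\sum_i\Omega_i$. The columns of $\Omega_i$ are dependences supported in $B_i$, and they lie in the column space of $\Omega$.

**Step 3: counting.** Let $\lambda$ be the dependence among any four vertices of $B_i$. Then $\lambda\lambda^\top$ is a planar stress matrix of rank one. By Step 2, $\lambda$ lies in the span of the $\lambda_t$ of a single class. That class is $T_i$, because two bodies share at most two vertices. Such dependences span a space of dimension $|B_i|-3$, so $|T_i|=|B_i|-3$.

Let $m_v$ and $m_e$ be the numbers of bodies containing the vertex $v$ and the edge $e$. Summing over $i$ gives
$$\sum_v(m_v-1)=3(\kappa-1).$$

By Step 2, the planar stress space has dimension at most $\sum_i\binom{|B_i|-2}{2}$. Its dimension is at least the number of edges of $H$ minus $2N-3$. That number of edges is $\sum_i\binom{|B_i|}{2}-\sum_e(m_e-1)$. Hence
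$$\sum_e(m_e-1)\ \ge\ \sum_i(2|B_i|-3)-(2N-3)\ =\ 3(\kappa-1).$$

Each edge has two ends and $\kappa\geq2$, so some vertex $v$ satisfies
$$\sum_{e\ni v}(m_e-1)>m_v-1.$$
Consider the bipartite incidence graph between the bodies containing $v$ and the neighbors of $v$ in $H$. The last inequality says that it has at least as many edges as vertices. So it contains a cycle.

**Step 4: a wheel.** Take a shortest cycle, and let $v_1,\dots,v_n$ be the neighbors of $v$ on it. We have $n\ge3$, since two bodies cannot share three vertices. The wheel with hub $v$ and rim $v_1,\dots,v_n$ lies in $H$.

This wheel has $2n>2(n+1)-3$ edges, so it carries a nonzero planar stress $\Omega$. A generic planar polygon carries no stress, so row $v$ of $\Omega$ is nonzero. Some $\Omega_i$ therefore has a column with a nonzero entry at $v$.

This column is a dependence supported both in $B_i$ and in the wheel. It involves at least four vertices. So $B_i$ contains $v$ and at least three rim vertices. But a body adjacent to three vertices of the cycle yields a shorter cycle, whether or not it lies on the cycle. This contradiction shows that $\kappa=1$, so $q$ is strongly congruent to $p$.

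Finally, consider the bar framework formed by the edges of all the tetrahedra. Every nearby framework with the same edge lengths has the same signed volumes. By what we have just proved, it is strongly congruent to $p$. So the framework is rigid. Being generic, it is infinitesimally rigid (Asimow and Roth, 1978). This gives the second assertion of the lemma. $\square$
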